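\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.05in]{geometry}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\e}{\varepsilon}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{A Logarithmic Barrier to Mean-square Lipschitz Dependence\\ for Regime-switching Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close two regime-switching jump diffusions can be kept when their initial points are at distance $\delta$ and every coupling is allowed. First, we exhibit a scalar linear system with smooth state-dependent rates for which the time-integrated mean-square distance is at least $c\delta^2\log(1/\delta)$ under every coupling. No choice of probability space makes its solutions mean-square Lipschitz in the initial data. Then we attain the order $\delta^2\log(1/\delta)$ on bounded time intervals, where the usual constructions give $\delta$. This is done for all systems with Lipschitz coefficients and a sufficiently smooth diffusion coefficient, provided that the jump coefficient does not switch and each rate is bounded, Lipschitz, and either identically zero or bounded away from zero. Over the systems of this class with scalar noise, the best order of the $p$th moment is $\delta^p$ for $1<p<2$ and $\delta^{1+p/2}$ for $p>2$, so mean square is the critical case. Two examples show that the order $\delta$ cannot be improved if the jump coefficient switches or a rate vanishes on part of the space.

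\vskip 0.1in\noindent{\bf Key Words.} jump diffusion, state-dependent switching, dependence on initial data, coupling, lower bound.

\vskip 0.1in\noindent{\bf Brief Title.} A Logarithmic Barrier for Switching Diffusions
\end{abstract}

\section{Introduction}

In many control systems, a continuous state $X(t)$ is driven by a discrete component $\alpha(t)$ whose transition rates depend in turn on $X(t)$. Estimates of the effect of the initial data underlie the study of Feller properties, Lyapunov functions, and sensitivity for such systems. For a diffusion, the basic estimate says that two solutions starting at distance $\delta$ have mean-square distance $O(\delta^2)$. With state-dependent switching, moving the initial point also moves the switching times, and the estimate is in doubt.

Yang and Yin \cite[Lemmas 5.3 and 5.4]{YY} stated this estimate for switching jump diffusions, together with mean-square differentiability, on the way to a converse Lyapunov theorem. They followed the argument of \cite{YZ} for switching diffusions. Nguyen, Yin, and Zhu \cite{NYZ} later found an error in that argument. For switching diffusions with Lipschitz rates, they proved differentiability in $L^p$ for $p<1$ and Lipschitz dependence in $L^1$. They also gave an example in which the solutions driven by a common Poisson measure are not differentiable in $L^1$. The related problem of perturbing the rate matrix was treated by Shao and Yuan \cite{SY} and by Shao \cite{Shao}, who showed that the choice of Poisson representation matters. In these constructions the two discrete components separate with probability of order $\delta$, which leads to a mean-square bound of order $\delta$.

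The distance between two solutions, however, is not determined by the generator. It depends on how they are coupled, and a counterexample for one coupling leaves open whether the estimate of \cite{YY} holds for another. We show that it does not, and we find by how much it fails. Put
\begin{equation}\label{Phi}
\Phi_p(\delta)=\begin{cases}\delta^p,&1<p<2,\\ \delta^2\log(e+1/\delta),&p=2,\\ \delta^{1+p/2},&p>2.\end{cases}
\end{equation}
Theorem \ref{lower} gives a scalar linear system, satisfying the hypotheses of \cite[Lemmas 5.3 and 5.4]{YY}, for which the solutions from $1$ and $1+\delta$ obey
\[
\int_{T_0}^{T_1}E|X(t)-\wdt X(t)|^p\,dt\ge c\,\Phi_p(\delta)
\]
on every time interval and under every coupling. Theorem \ref{upper} constructs a coupling with
\[
\sup_{t\le T}E|X(t)-\wdt X(t)|^p\le C\,\Phi_p(\delta)
\]
for nonlinear systems in any dimension, with possibly degenerate noise. Besides regularity, it requires that the jump coefficient not switch and that each rate be identically zero or bounded away from zero. For $p<2$ it also requires commuting noise, without which we lose a logarithmic factor. The theorem covers perturbations of the rate matrix as well. If only the drift switches, as in the example of \cite{NYZ}, it restores Lipschitz dependence in every $L^p$ under the same condition on the rates. To our knowledge, neither the logarithmic lower bound nor a general mean-square bound better than $\delta$ was known.

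The exponents have a simple heuristic explanation. Delaying a switch of volatility from $\tau$ to $\tau+h$ creates a mismatch of order $h$ in variance. By looking into the future, one can spread the mismatch over all time scales and leave an error of size $h/\sqrt{|t-\tau|}$ at time $t$. The $p$th power of this profile is integrable exactly when $p<2$.

Couplings within a common filtration are studied in \cite{JM} for regime-switching martingales and in \cite{BKR} for diffusions. Ours necessarily leave that class (Remark \ref{adapted}). That nonadapted couplings can improve a strong rate is known for the Euler scheme \cite{AJK}. Our upper bound borrows the canonical paths of Jerrum and Sinclair \cite{JS}, the Gaussian rotation of Maurey and Pisier \cite{Pisier}, and the idea of moving a small signed measure across a positive background, as in \cite{Peyre}. Our lower bound is in the spirit of the Wasserstein Cram\'er--Rao inequality \cite{LZ}.

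Section \ref{sec:form} describes the model. Section \ref{sec:low} proves the lower bound. Section \ref{sec:delay} estimates the cost of delaying one switch, and Section \ref{sec:up} derives the upper bound from it. Section \ref{sec:ex} contains two examples, and Section \ref{sec:rem} lists what remains open.

\section{Formulation}\label{sec:form}

Let $\M=\{1,\dots,m\}$, let $w$ be a $d$-dimensional Brownian motion, and let $N$ be an independent Poisson measure with intensity $\lambda\,dt\,\pi(d\gamma)$, where $\lambda<\infty$ and $\pi$ is a probability measure on $\Gamma\subset\rr^r$. Consider the process in $\rr^r\times\M$ given by
\begin{gather}
dX(t)=b(X(t),\alpha(t))dt+\sigma(X(t),\alpha(t))dw(t)+\int_\Gamma g(X(t^-),\alpha(t^-),\gamma)N(dt,d\gamma),\label{sde}\\
P\{\alpha(t+h)=j\mid\alpha(t)=i,\ X(s),\alpha(s),\ s\le t\}=q_{ij}(X(t))h+o(h),\quad j\ne i,\label{rates}
\end{gather}
with $X(0)=x$ and $\alpha(0)=i_0$. Write $Q=(q_{ij})$, with $q_{ii}=-\sum_{j\ne i}q_{ij}$. We use the following assumptions.
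\begin{itemize}
\item[(H1)] The functions $b(\cdot,i)$, $\sigma(\cdot,i)$, $g(\cdot,i,\gamma)$, and $q_{ij}(\cdot)$ are Lipschitz with a common constant $K_0$. Moreover, $|g(0,i,\gamma)|\le K_0$ and $|q_{ij}|\le K_0$.
\item[(H2)] The jump coefficient $g(x,i,\gamma)$ does not depend on $i$.
\item[(H3)] There are $q_*>0$ and a set $\mathcal E$ of pairs $(i,j)$, $i\ne j$, such that $q_{ij}\ge q_*$ for $(i,j)\in\mathcal E$, and $q_{ij}\equiv0$ for all other $i\ne j$.
\item[(H4)] Each $\sigma(\cdot,i)$ is $C^2$, and its second derivatives grow at most polynomially.
\end{itemize}
Denote the columns of $\sigma$ by $\sigma_k$. We say that the noise {\em commutes} if $H_{kl}=(D\sigma_l)\sigma_k-(D\sigma_k)\sigma_l$ vanishes in every regime for all $k,l$. This always holds when $d=1$.

Let $(\wdt X,\wdt\alpha)$ be a second solution, started from $(\wdt x,i_0)$. Its rate matrix $\wdt Q$ may differ from $Q$, but satisfies the same assumptions with the same $K_0$, $q_*$, and $\mathcal E$. Set
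\[
\delta=|x-\wdt x|+\max_{i,j}\sup_z|q_{ij}(z)-\wdt q_{ij}(z)|.
\]
We fix $T,R_0>0$ and suppose that $|x|,|\wdt x|\le R_0$ and $0<\delta\le1$. The positive constants $c$ and $C$ may change from line to line. They may depend on the data, the time interval, $R_0$, and the moment exponents, but never on $\delta$.

\begin{defn}{\rm A {\em coupling} is a pair of processes on one probability space having the laws of $(X,\alpha)$ and $(\wdt X,\wdt\alpha)$. No joint Markov property or common filtration is required.}\end{defn}

It is convenient to treat the switching path as a variable. A {\em signal} is a right-continuous path $a:[0,T]\to\M$ that takes successive values $i_0,\dots,i_n$ and switches at times $0<\tau_1<\dots<\tau_n<T$, with $(i_{k-1},i_k)\in\mathcal E$. When (H3) is not assumed, all pairs of distinct regimes are allowed. Let $\A_n$ be the set of signals with $n$ switches. Let $\Lambda$ be counting measure in $(i_1,\dots,i_n)$ times Lebesgue measure in $(\tau_1,\dots,\tau_n)$. Thus $\Lambda(\A_n)\le(mT)^n/n!$, and the constant signal $a^0$ has mass one.

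Let $\Omega$ be the space of triples $\omega=(w,N,a)$, with $N$ restricted to $[0,T]$, and put $\mu=P_w\otimes P_N\otimes\Lambda$, where $P_w$ and $P_N$ are the laws of $w$ and $N$. Write $Y^x[\omega]$ for the solution of \eqref{sde} with $\alpha$ replaced by $a$. Let $J$ be the number of jumps of $N$ in $[0,T]$, and let $C_J$ stand for any quantity of the form $C^{J+1}$, so that $EC_J<\infty$. Except in Section \ref{sec:low}, $\|\cdot\|_\nu$ is the $L^\nu$ norm with $N$ and $a$ held fixed.

\begin{lem}\label{basic}
Assume {\rm(H1)}. The triples $(w,N,\alpha)$ belonging to the two solutions have densities $L$ and $\wdt L$ with respect to $\mu$, and $\int L\,d\Lambda=\int\wdt L\,d\Lambda=1$ for almost every $(w,N)$. For $\nu\ge1$ and $a\in\A_n$,
\begin{gather}
\Big\|\sup_{t\le T}|Y^x(t)|\Big\|_\nu\le C_J,\qquad \Big\|\sup_{t\le T}|Y^x(t)-Y^{\wdt x}(t)|\Big\|_\nu\le C_J|x-\wdt x|,\label{mom}\\
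L,\wdt L\le C^{n+1},\qquad \|L-\wdt L\|_\nu\le C^{n+1}C_J\,\delta.\label{dens}
\end{gather}
Under {\rm(H3)}, there is also $c_0\in(0,1]$ such that $L,\wdt L\ge c_0^{n+1}$ on $\A_n$.
\end{lem}

\para{Proof.} Apply the Burkholder--Davis--Gundy and Gronwall inequalities on each of the $J+1$ intervals between jumps. A jump multiplies $1+|Y^x|$ and $|Y^x-Y^{\wdt x}|$ by at most $1+K_0$. This gives \eqref{mom}. Given $(w,N)$, the successive switches occur with the hazard rates in \eqref{rates}. Hence
\[
L=\prod_{k=1}^nq_{i_{k-1}i_k}(Y^x(\tau_k))\,\exp\Big(\int_0^Tq_{a(t)a(t)}(Y^x(t))dt\Big)
\]
is the conditional density of $\alpha$. The remaining claims follow from this formula and \eqref{mom}. \qed

\medskip
Give the two solutions the same triple on the common part $(L\wedge\wdt L)\mu$ of their laws, and couple the remainders arbitrarily. Lemma \ref{basic} then yields the usual bound
\begin{equation}\label{usual}
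E\sup_{t\le T}|X(t)-\wdt X(t)|^p\le C\delta,\qquad p\ge1.
\end{equation}

\section{A Lower Bound for All Couplings}\label{sec:low}

Take $r=d=1$, $\M=\{1,2\}$, $g=0$, $i_0=1$, and
\begin{equation}\label{sys}
\begin{gathered}
b(x,1)=-\tfrac92x,\quad\sigma(x,1)=x,\qquad b(x,2)=-3x,\quad\sigma(x,2)=2x,\\
q_{12}(x)=2+\tanh x,\qquad q_{21}(x)=0.
\end{gathered}
\end{equation}
This system satisfies (H1)--(H4) and conditions (A1)--(A3) of \cite{YY}. It is exponentially $2$-stable, since its generator maps $x^2$ to a function that is at most $-2x^2$.

\begin{thm}\label{lower}
Let $p>1$ and $0\le T_0<T_1$. There are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every coupling of the solutions of \eqref{sys} with $X(0)=1$ and $\wdt X(0)=1+\delta$ satisfies
\[
\D_p:=\int_{T_0}^{T_1}E|X(t)-\wdt X(t)|^p\,dt\ge c\,\Phi_p(\delta).
\]
\end{thm}

We begin with some preparations. In this section, $\|\cdot\|_\nu$ is the norm on the probability space of the coupling, and all constants are independent of the coupling. Tildes mark quantities belonging to $\wdt X$.

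Let $I=[T_0,T_1]$, let $\tau$ be the switching time, and put $\theta=(\tau\vee T_0)\wedge T_1$. The process $Z(t)=\log X(t)+5t$ is a martingale. On $I$ it satisfies $dZ=dw$ before $\theta$ and $dZ=2\,dw$ after $\theta$. The variable
\[
\Xi=1+\sup_I\big(1/X+1/\wdt X+|Z|+|\wdt Z|\big)
\]
has bounded moments of all orders, and $|Z-\wdt Z|\le\Xi|X-\wdt X|$ on $I$.

Given $w$, the density of $\tau$ at $s$ is
\begin{equation}\label{taudens}
q_{12}\big(xe^{w(s)-5s}\big)\exp\Big(-\int_0^sq_{12}\big(xe^{w(t)-5t}\big)dt\Big)\le3.
\end{equation}
So the law of $(w,\theta)$ is at most $3P_w$ times the sum of Lebesgue measure on $I$ and unit masses at $T_0$ and $T_1$. Consequently, to bound the expectation of a nonnegative function of $\theta$ and the increments of $Z$ on $I$, it suffices to bound it uniformly for deterministic $\theta$ and Brownian $w$. We call this {\em freezing} $\theta$.

Fix a smooth, nondecreasing, nonconstant function $\chi$ with $\chi'$ supported in $(T_0,T_1)$. Since $q_{12}'>0$, \eqref{taudens} gives $P\{\tau>s\}-P\{\wdt\tau>s\}\ge c\delta$, uniformly for $s$ in a compact subset of $(0,\infty)$. Therefore
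\begin{equation}\label{flux}
E\chi(\theta)-E\chi(\wdt\theta)=\int\chi'(s)\big[P\{\tau>s\}-P\{\wdt\tau>s\}\big]ds\ge c\delta.
\end{equation}
The next lemma shows that close paths have close switching times.

\begin{lem}\label{times}
For $p\ge2$, we have $\|\theta-\wdt\theta\|_{3/2}\le C\D_p^{2/(p+2)}$.
\end{lem}

\para{Proof.} Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. Divide an interval $A\subset I$ of length $\ell$ into $k$ equal intervals $[t_j,t_j+\e]$, and define
\[
\zeta_j(z)=-\e^{-3/2}\int\psi'\Big(\frac{t-t_j}{\e}\Big)z(t)dt,\qquad S_A(z)=\Big(\frac1k\sum_{j=1}^k\zeta_j(z)^2\Big)^{1/2}.
\]
Then $S_A$ is a seminorm, and H\"older's inequality gives
\begin{equation}\label{semi}
S_A(z)^p\le Ck^{p/2}\ell^{-1-p/2}\int_A|z|^pdt.
\end{equation}
Suppose that $\theta$ is frozen and $A$ lies on one side of it, where the volatility is $s_A\in\{1,2\}$. Then the $\zeta_j(Z)$ are independent $N(0,s_A^2)$ variables. Thus $|S_A(Z)-s_A|>1/3$ with probability at most $Ce^{-ck}$.

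For $h>0$, call the intervals $[jh/2,(j+1)h/2]\subset I$ cells. Call $Z$ atypical if $|S_A(Z)-s_A|>1/3$ for some cell $A\subset[\theta-2h,\theta+2h]$ lying on one side of $\theta$. There are at most eight such cells, so this event has probability at most $Ce^{-ck}$. The same holds for $\wdt Z$.

If $h<|\theta-\wdt\theta|\le2h$, some cell $A$ lies between $\theta$ and $\wdt\theta$, and the two volatilities on it differ by one. If neither path is atypical, then $S_A(Z-\wdt Z)\ge1/3$. If also $\Xi\le k$, then \eqref{semi} gives $\int_I|X-\wdt X|^pdt\ge ck^{-3p/2}h^{1+p/2}$. Hence
\[
P\{h<|\theta-\wdt\theta|\le2h\}\le Ce^{-ck}+P\{\Xi>k\}+Ck^{3p/2}h^{-1-p/2}\D_p.
\]
Take $h=2^j\D_p^{2/(p+2)}$ and $k=\lceil2^{j/(6p)}\rceil$, $j\ge0$. Here $\D_p>0$ because $EZ(t)\ne E\wdt Z(t)$. The right side is at most $C2^{-7j/4}$. Multiplying by $(2h)^{3/2}$ and summing over $j$ proves the lemma. \qed

\para{Proof of Theorem \ref{lower}.} For $1<p<2$, use $E\wdt Z(t)-EZ(t)=\log(1+\delta)$ and H\"older's inequality to get $c\delta\le C\D_p^{1/p}$. For $p>2$, combine \eqref{flux} with Lemma \ref{times}.

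Now let $p=2$ and $\varrho=\D_2^{1/2}$. We may assume that $\varrho\le\delta^{9/10}$, since otherwise there is nothing to prove. We shall construct an estimator of $\chi(\theta)$ that averages over $n$ scales and whose sensitivity to the path is only $n^{-1/2}$, where
\[
n=\big\lfloor\tfrac1{40}\log_2(1/\delta)\big\rfloor.
\]
Let $\varphi$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put $\varphi_k(t)=\varphi(2^kt)$. The derivative $\varphi_k'$ is supported in $A_k=\{2^{-k}\le|t|\le2^{1-k}\}$, and these sets overlap only at endpoints. For a path $z$, define
\[
\xi_k(z,s)=-\int\varphi_k'(t-s)z(t)dt,\qquad G(z,s)=\frac1n\sum_{k=n+1}^{2n}\xi_k(z,s)^2,
\]
\[
U(z,s)=\chi(s)-\tfrac13\chi'(s)G(z,s),\qquad s\in I.
\]
For small $\delta$, $U$ involves only the values of $z$ on $I$. In what follows, $G$ and $\xi_k$ are needed only for $s$ in the support of $\chi'$. Note that $\xi_k(Z,s)=\int\varphi_k(t-s)dZ(t)$. Thus, for frozen $\theta$,
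\begin{equation}\label{xi}
\|\xi_k(Z,\theta)\|_\nu\le C2^{-k/2},\qquad\|G(Z,\theta)\|_\nu\le C2^{-n}.
\end{equation}

{\em Step 1: The means differ.} The variable $\chi'(\theta)G(Z,\theta)$ is a function of $(w,\tau)$ that does not involve the initial point. The map $y\mapsto q_{12}(e^y)$ is Lipschitz, so the densities \eqref{taudens} for $x=1$ and $x=1+\delta$ differ by at most $C\delta$ on $I$. By \eqref{flux} and \eqref{xi},
\begin{equation}\label{step1}
EU(Z,\theta)-EU(\wdt Z,\wdt\theta)\ge c\delta-C\delta2^{-n}.
\end{equation}

{\em Step 2: Changing the time.} Freeze $\theta$, and evaluate at $s=\theta$ the variables $\xi_k$ and
\[
\eta_k=\partial_s\xi_k(Z,s)=-\int\varphi_k'(t-s)dZ(t).
\]
Let $\mathcal F_k$ be generated by the increments of $w$ within distance $2^{1-k}$ of $\theta$. We have
\[
\xi_k=\big[Z(\theta+2^{-k})-Z(\theta-2^{-k})\big]+\int_{\theta+A_k}\varphi_k(t-\theta)dZ(t).
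\]
The bracket is $\mathcal F_{k+1}$-measurable. The last integral and $\eta_k$ are centered, $\mathcal F_k$-measurable, and jointly independent of $\mathcal F_{k+1}$. Therefore
\[
E[\xi_k\eta_k\mid\mathcal F_{k+1}]=-\int_{-\infty}^0\varphi_k\varphi_k'\,dt-4\int_0^\infty\varphi_k\varphi_k'\,dt=\frac32.
\]
So the variables $\xi_k\eta_k-\frac32$ are martingale differences as $k$ decreases. They are bounded in $L^3$, because $\|\eta_k\|_6\le C2^{k/2}$. Burkholder's inequality gives $\|\partial_sG(Z,\theta)-3\|_3\le Cn^{-1/2}$. Since $\partial_sU=-\frac13\chi'(\partial_sG-3)-\frac13\chi''G$, we obtain, after unfreezing,
\[
\|\partial_sU(Z,\theta)\|_3\le Cn^{-1/2}.
\]
Direct differentiation also gives $\sup_s|\partial_s^2U(Z,s)|\le C16^n\Xi^2$. Use Taylor's formula, the bound $|\theta-\wdt\theta|^2\le C|\theta-\wdt\theta|^{5/4}$, H\"older's inequality, and Lemma \ref{times}. The result is
\begin{equation}\label{step2}
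E|U(Z,\theta)-U(Z,\wdt\theta)|\le Cn^{-1/2}\varrho+C16^n\varrho^{5/4}.
\end{equation}

{\em Step 3: Changing the path.} Put $z=Z-\wdt Z$ and $\zeta=(\int_Iz^2dt)^{1/2}$. Then $\zeta\le C\Xi$ and $\|\zeta\|_{3/2}\le\|\Xi\|_6\,\varrho$, whence $E\zeta^2\le C\varrho^{5/4}$. By the Cauchy--Schwarz inequality and the disjointness of the $A_k$,
\[
\sum_k2^{-k}\xi_k(z,s)^2\le C\sum_k\int_{s+A_k}z^2dt\le C\zeta^2.
\]
Expanding the squares in $G(\wdt Z+z,\wdt\theta)$ gives
\[
|G(Z,\wdt\theta)-G(\wdt Z,\wdt\theta)|\le\frac Cn\Big(\sum_{k=n+1}^{2n}2^k\xi_k(\wdt Z,\wdt\theta)^2\Big)^{1/2}\zeta+C4^n\zeta^2.
\]
By \eqref{xi} and freezing, the square root has $L^3$ norm at most $C\sqrt n$. Thus
\begin{equation}\label{step3}
E|U(Z,\wdt\theta)-U(\wdt Z,\wdt\theta)|\le Cn^{-1/2}\varrho+C4^n\varrho^{5/4}.
\end{equation}

Together, \eqref{step1}--\eqref{step3} give
\[
c\delta\le C\delta2^{-n}+Cn^{-1/2}\varrho+C16^n\varrho^{5/4}.
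\]
The first term on the right is $o(\delta)$. So is the last, which is at most $C\delta^{9/8-1/10}$. Hence $\varrho\ge c\delta\sqrt n$, as required. \qed

\begin{cor}\label{meagre}
Let $\{X^x\}$ be any family of processes on one probability space such that $X^x$ has the law of the solution of \eqref{sys} from $x$. Then
\[
\limsup_{\delta\downarrow0}\delta^{-2}E|X^{1+\delta}(t)-X^1(t)|^2=\infty
\]
for all $t$ in a dense $G_\delta$ subset of $[0,\infty)$. At these times, $x\mapsto X^x(t)$ is not mean-square differentiable at $x=1$.
\end{cor}

\para{Proof.} Let $F_k$ be the set of $t$ such that $E|X^{1+\delta}(t)-X^1(t)|^2\le k\delta^2$ for all $0<\delta\le1/k$. It is closed by mean-square continuity in $t$, and it contains no interval by Theorem \ref{lower}. Apply Baire's theorem. \qed

\begin{rem}\label{adapted}{\rm
Suppose that the two solutions are adapted to a filtration in which both driving noises are Brownian motions. Then $Z-\wdt Z$ is a martingale whose quadratic variation at time $t$ is at least $|\tau\wedge t-\wdt\tau\wedge t|$. For fixed $t>0$, this gives $E|Z(t)-\wdt Z(t)|^2\ge c\delta$. By H\"older's inequality, $E|X(t)-\wdt X(t)|^2\ge c_\e\delta^{1+\e}$ for every $\e>0$. A coupling that approaches the bound of Theorem \ref{lower} must therefore anticipate.}
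\end{rem}

\begin{rem}{\rm
For $p\ge2$, the proof used the rates only through the bound in \eqref{taudens}, inequality \eqref{flux}, and the comparison of densities in Step 1. The same lower bound thus holds under Markovian switching, when both solutions start from $1$ and the constant rate $q_{12}=2$ is changed to $2+\delta$.}
\end{rem}

\section{Delaying a Single Switch}\label{sec:delay}

We need two auxiliary lemmas. The first couples Brownian motions whose clocks differ by $h$.

\begin{lem}\label{gauss}
Let $h>0$, $\kappa\ge1$ an integer, $t_k=2^kh$ for $0\le k\le\kappa$, and $\rho=t_\kappa$. There are a Gaussian vector $\xi$ and $d$-dimensional Brownian motions $B$ on $[0,\rho]$ and $\wdh B$ on $[0,\rho+h]$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] The values $B(t_k)$ and $\wdh B(t_k+h)$ are functions of $\xi$.
\item[{\rm(ii)}] The bridge of $B$ over $[t_k,t_{k+1}]$ equals that of $\wdh B$ over $[t_k+h,t_{k+1}+h]$. These bridges, the bridge of $B$ over $[0,h]$, the bridge of $\wdh B$ over $[0,2h]$, and $\xi$ are independent.
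\item[{\rm(iii)}] The process $u(t)=\wdh B(t+h)-B(t)$, $h\le t\le\rho$, is affine on each $[t_k,t_{k+1}]$, and $\|u(t_k)\|_\nu\le C\sqrt\nu\,h\,t_k^{-1/2}$ for all $\nu\ge1$, with $C$ depending only on $d$.
\item[{\rm(iv)}] The $d$ coordinate pairs $(B^l,\wdh B^l)$ are independent.
\end{itemize}
\end{lem}

\para{Proof.} Let $\xi=(\xi_0,\dots,\xi_\kappa)$ consist of independent standard Gaussian vectors in $\rr^d$. With $t_{\kappa+1}=\infty$, put
\[
c_j=\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)^{1/2},\qquad\wdh c_j=\Big(\frac1{t_j+h}-\frac1{t_{j+1}+h}\Big)^{1/2},
\]
\[
B(t_k)=t_k\sum_{j=k}^\kappa c_j\xi_j,\qquad\wdh B(t_k+h)=(t_k+h)\sum_{j=k}^\kappa\wdh c_j\xi_j.
\]
The covariances telescope to those of Brownian motion. Fill in the intervals with bridges as in (ii). Since $(1-h/t_j)c_j\le\wdh c_j\le c_j\le t_j^{-1/2}$, the coefficient of $\xi_j$ in $u(t_k)$ is at most $2ht_j^{-1/2}$ in absolute value. Summing over $j\ge k$ gives (iii). \qed

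\begin{lem}\label{gron}
On an interval $[s_0,s_1]$, let $W$ be a Brownian motion, $R$ a continuous adapted process, and $V$ an absolutely continuous adapted process with $V(s_0)=0$ and $\dot V\ge1$. Suppose that $\|V(s_1)\|_\nu\le C_0\sqrt\nu$ for all $\nu\ge1$. If
\[
D(t)=R(t)+\int_{s_0}^tF\,ds+\int_{s_0}^tG\,dW,\qquad|F|\le C_0\dot V|D|,\quad|G|\le C_0|D|,
\]
then $\|D(t)\|_\nu\le C\|\sup|R|\|_{2\nu}$, where $C$ depends only on $C_0$, $\nu$, and the dimensions.
\end{lem}

\para{Proof.} By It\^o's formula and Young's inequality, the drift of $|D-R|^{2\nu}$ is at most $K\dot V(|D-R|^{2\nu}+|R|^{2\nu})$ for some constant $K$. Localization and Fatou's lemma give
\[
Ee^{-KV(t)}|D(t)-R(t)|^{2\nu}\le E\int_{s_0}^tK\dot Ve^{-KV}|R|^{2\nu}ds\le E\sup|R|^{2\nu}.
\]
The moment assumption bounds $Ee^{KV(s_1)}$. Conclude by the Cauchy--Schwarz inequality. \qed

\medskip
Now fix $N$ and a signal $a$ whose last switch is at time $\tau$, from $i$ to $j$. Let $\tau^-$ be the preceding switching time, or $0$ if there is none. For $0<h\le1$, obtain $a^h$ from $a$ by replacing $\tau$ with $\tau+h$, and delete this switch if $\tau+h\ge T$. Let $\rho_0$ be the minimum of $1$, $\tau-\tau^-$, and the distance from $\tau$ to the jump times of $N$. Set $\iota=0$ if the noise commutes and $\iota=1$ otherwise.

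\begin{prop}\label{delay}
Assume {\rm(H1)}, {\rm(H2)}, and {\rm(H4)}. There are Brownian motions $w$ and $\wdh w$, whose joint law depends measurably on $(N,a)$, such that $Y=Y^x[w,N,a]$ and $\wdh Y=Y^x[\wdh w,N,a^h]$ satisfy, for all $t\le T$ and $\nu\ge1$,
\begin{equation}\label{onestep}
\|\wdh Y(t)-Y(t)\|_\nu\le C_J\bigg(\frac h{\sqrt{h\vee(\rho_0\wedge|t-\tau|)}}+\iota h\sqrt{\log(e+1/h)}\bigg).
\end{equation}
\end{prop}

\para{Proof.} Continue both equations to time $T+2$, with no further jumps, and with $\wdh Y$ switching at $\tau+h$ even if $\tau+h\ge T$. We write $O(y)$ for a random variable whose $L^\nu$ norm is at most $C_Jy$ for each $\nu$.

If $\rho_0<8h$, take $\wdh w=w$. By (H2), the equations differ only in their drift and diffusion coefficients on an interval of length $h$. So $\wdh Y(t)-Y(t)=O(\sqrt h)$, which is \eqref{onestep}. Otherwise choose $\rho=2^\kappa h\in(\rho_0/4,\rho_0/2]$. The window $[\tau-\rho,\tau+h+\rho]$ contains no jump and no other switch. Within it, the increments of $Y$ and $\wdh Y$ over $[s,t]$ are $O(\sqrt{t-s})$. Put
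\[
\e=h/\sqrt\rho+\iota h\sqrt\kappa,\qquad\hbox{so that}\quad h\le\e\le C\sqrt h.
\]

{\em Step 1: The noises.} Take independent copies $(\xi^\pm,B^\pm,\wdh B^\pm,u^\pm)$ of the objects in Lemma \ref{gauss}. In the window, define
\begin{align*}
w(\tau)-w(\tau-t)&=B^-(t),&w(\tau+t)-w(\tau)&=\wdh B^+(t),\\
\wdh w(\tau+h)-\wdh w(\tau+h-t)&=\wdh B^-(t),&\wdh w(\tau+h+t)-\wdh w(\tau+h)&=B^+(t).
\end{align*}
Outside the window, give $w$ and $\wdh w$ the same increments, independent of those inside. Both are Brownian motions. On $I^-=[\tau-\rho,\tau-h]$ and on $I^+=[\tau+2h,\tau+h+\rho]$, the two solutions are in the same regime and $d\wdh w=dw+dv$, where
\[
v(\tau-t)=-u^-(t),\qquad v(\tau+h+t)=-u^+(t),\qquad h\le t\le\rho.
\]

Enlarge the filtration of $(w,\wdh w)$ by revealing $\xi^\pm$ at time zero. The intervals $I^\pm$ split into blocks on which $v$ is affine and $w$ is a Brownian bridge with known total increment. On a block with right endpoint $t^*$, the bridge equation reads
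\[
dw=dW+\beta\,dt,\qquad\beta(t)=\frac{w(t^*)-w(t)}{t^*-t},
\]
where $W$ is a Brownian motion in the enlarged filtration. The integrals defining $Y$ and $\wdh Y$ on $I^\pm$ are unchanged by the enlargement, being limits in probability of the same Riemann sums.

The blocks have lengths $\ell=h,2h,\dots,\rho/2$. On a block of length $\ell$, we have $\ell\le|t-\tau|\le3\ell$ and
\begin{equation}\label{blocks}
\|v(t)\|_\nu\le C\sqrt\nu\,h\ell^{-1/2},\quad\|\dot v(t)\|_\nu\le C\sqrt\nu\,h\ell^{-3/2},\quad\int\|\beta(t)\|_\nu dt\le C\sqrt\nu\,\ell^{1/2},
\end{equation}
with $C$ independent of $\nu$. Hence $V=\int(1+|\beta|+|\dot v|)dt$ satisfies the hypothesis of Lemma \ref{gron} on each of $I^\pm$, with a constant depending only on $d$.

{\em Step 2: The two sides of the switch.} Work on $I^-$ or $I^+$, call its left endpoint $s_0$, and omit the regime from the notation. Put
\[
P=\sigma(Y)v,\qquad D=\wdh Y-Y-P.
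\]
Let $\mathcal L$ be the diffusion generator of the regime. It\^o's formula gives
\[
dD=[b(\wdh Y)-b(Y+P)]dt+[\sigma(\wdh Y)-\sigma(Y+P)]\big(dW+(\beta+\dot v)dt\big)+dR,
\]
where $R(s_0)=D(s_0)$ and
\begin{equation}\label{dR}
\begin{split}
dR={}&\Big[b(Y+P)-b(Y)-\sum_kv^k\mathcal L\sigma_k(Y)\Big]dt+[\sigma(Y+P)-\sigma(Y)]\dot v\,dt\\
&+\sum_l\big[\sigma_l(Y+P)-\sigma_l(Y)-D\sigma_l(Y)P\big]dw^l+\sum_{k\ne l}H_{kl}(Y)v^kdw^l.
\end{split}
\end{equation}
We bound the suprema of the integrals of these four terms, using \eqref{mom}, \eqref{blocks}, and (H4). Sums over $\ell$ run through the block lengths.

The first term contributes $O(\sum h\ell^{1/2})=O(h)$, and the second contributes $O(\sum h^2/\ell)=O(h)$. The integrand of the third is $O(h^2/\ell)$. Its $dW$ part therefore contributes $O((\sum h^4/\ell)^{1/2})$, and its $\beta\,dt$ part contributes $O(\sum h^2\ell^{-1/2})$. Both are $O(h)$.

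The fourth term vanishes if $\iota=0$. Otherwise, put $H^*=H_{kl}(Y(\tau))$ and write
\begin{align*}
\int H_{kl}(Y)v^kdw^l={}&\int H_{kl}(Y)v^kdW^l+\int[H_{kl}(Y)-H^*]v^k\beta^ldt\\
&+H^*\Big(\int v^kdw^l-\int v^kdW^l\Big).
\end{align*}
Since $\int\|v\|_\nu^2dt\le Ch^2\kappa$, the two $dW$ integrals are $O(h\sqrt\kappa)$. So is $\int v^kdw^l$, because $v^k$ is independent of the Brownian motion $w^l$ when $k\ne l$. Finally, $H_{kl}(Y(t))-H^*=O(|t-\tau|^{1/2})$, so the $dt$ integral is $O(\sum h\ell^{1/2})=O(h)$. The factor $H^*$ need not be adapted, as it stands outside every stochastic integral.

We have shown that $\sup|R-D(s_0)|=O(\e)$. Since $\wdh Y-(Y+P)=D$, Lemma \ref{gron} applies and yields
\begin{equation}\label{propagate}
D(s_0)=O(\e)\quad\Longrightarrow\quad D(t)=O(\e)\ \hbox{ throughout the interval.}
\end{equation}
The solutions agree at $\tau-\rho$, so $D(\tau-\rho)=O(h/\sqrt\rho)$. Thus $D=O(\e)$ on $I^-$.

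{\em Step 3: Crossing the switch.} Put $z=Y(\tau-h)$. By Step 2, $\wdh Y(\tau-h)-z=O(\sqrt h)$. Freeze the coefficients of each equation at time $\tau-h$, working in its own Brownian filtration, and then replace $\wdh Y(\tau-h)$ by $z$. This gives
\begin{align*}
Y(\tau+2h)-Y(\tau-h)&=\sigma(z,i)B^-(h)+\sigma(z,j)\wdh B^+(2h)+O(h),\\
\wdh Y(\tau+2h)-\wdh Y(\tau-h)&=\sigma(z,i)\wdh B^-(2h)+\sigma(z,j)B^+(h)+O(h).
\end{align*}
The second right side minus the first is
\[
\sigma(z,i)u^-(h)-\sigma(z,j)u^+(h)+O(h)=P(\tau+2h)-P(\tau-h)+O(h).
\]
Hence $D(\tau+2h)=D(\tau-h)+O(h)$, and \eqref{propagate} gives $D=O(\e)$ on $I^+$ too.

On $I^\pm$, we conclude that $\wdh Y(t)-Y(t)=O(h/\sqrt{|t-\tau|}+\e)$. Between these intervals the difference is $O(\sqrt h)$, and before the window it is zero. At the end of the window it is $O(\e)$. Afterwards the equations and the noise increments coincide, so it remains $O(\e)$ by the argument for \eqref{mom}. This proves \eqref{onestep}. \qed

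\section{Optimal Dependence on Initial Data}\label{sec:up}

For $h>0$, define $\Psi_p(h)=\Phi_p(h)$, except when $p<2$ and the noise does not commute. In that case, put $\Psi_p(h)=h^p\log^{p/2}(e+1/h)$. We shall use the elementary bounds
\begin{equation}\label{Psi}
\Psi_p(Mh)\le M^p\Psi_p(h)\quad(M\ge1),\qquad\Psi_p(h)\ge h^p\quad(h\le1),\qquad\Psi_p(h)\ge h\quad(h\ge1).
\end{equation}

\begin{thm}\label{upper}
Assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(H4)}, there is a coupling on $[0,T]$ such that, for every $p>1$,
\[
\sup_{t\le T}E|X(t)-\wdt X(t)|^p\le C\Psi_p(\delta).
\]
\item[{\rm(ii)}] If $\sigma(x,i)$ does not depend on $i$, there is a coupling on $[0,T]$ such that, for every $p>1$,
\[
E\sup_{t\le T}|X(t)-\wdt X(t)|^p\le C\delta^p.
\]
\end{itemize}
\end{thm}

System \eqref{sys} satisfies the hypotheses of (i) and has $d=1$. By Theorem \ref{lower}, the order $\Phi_p(\delta)$ is therefore optimal for all $p>1$ among systems with commuting noise, and for all $p\ge2$ among all systems satisfying (H1)--(H4).

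To prove the theorem, we route the part on which the two laws differ to a common destination. Routes are long, but the common part of the laws serves as a relay, so that each portion of mass makes only one step. Put
\[
e_t(\omega,\omega')=\big|Y^x[\omega](t)-Y^x[\omega'](t)\big|^p.
\]
For an integrable $f\ge0$ on $\Omega$, let $\mathcal Sf$ be the measure obtained from $f\mu$ by keeping $N$, replacing $a$ with $a^0$, and replacing $w$ with an independent Brownian motion.

\begin{lem}\label{route}
Assume {\rm(H1)--(H4)}. Let $0\le f\le A$, with $f=0$ unless $a\in\A_n$, and let $h>0$. There is a measure $\Pi$ on $\Omega\times\Omega$, independent of $p$, with marginals $f\mu+\Theta$ and $\Theta+\mathcal Sf$. Here $\Theta$ is a nonnegative measure carried by the signals with at most $n$ switches, and
\begin{gather}
\Theta\le C_1^{n+1}Ah^{-1}\mu,\label{cong}\\
\sup_{t\le T}\int e_t\,d\Pi\le(n+1)\frac{\Psi_p(h)}h\int C_J\|f\|_2\,d(P_N\otimes\Lambda),\label{cost}
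\end{gather}
where $C_1\ge1$ depends only on $m$ and $T$.
\end{lem}

\para{Proof.} For each $(N,a)$, we construct a random route $\omega_l=(w_l,N,a_l)$, $0\le l\le l^*$. The length $l^*$ and the signals $a_l$ are determined by $a_0=a$. Every $w_l$ is a Brownian motion, the final one is independent of $w_0$, and the final signal is $a^0$.

If $h\ge1$, the route has a single step. If $h<1$, put $a_{l+1}=(a_l)^h$ as long as $a_l\ne a^0$. Given $w_l$, sample $w_{l+1}$ from the conditional law provided by Proposition \ref{delay}. Once the signal is $a^0$, let $w$ be the current Brownian motion and take a new independent one, $w^\circ$. Complete the route with the motions
\[
w\cos(k\phi)+w^\circ\sin(k\phi),\qquad\phi=\frac\pi{2\lceil1/h\rceil},\quad1\le k\le\lceil1/h\rceil.
\]

Let $\Pi$ be the sum over $0\le l<l^*$ of the laws of $(\omega_l,\omega_{l+1})$, weighted by $f(\omega_0)$ and integrated against $P_N\otimes\Lambda$. Define $\Theta$ in the same way from the laws of $\omega_l$, $0<l<l^*$. The marginals of $\Pi$ are then as stated. For $h\ge1$, we have $\Theta=0$, and \eqref{cost} follows from \eqref{mom} and \eqref{Psi}. Assume from now on that $h<1$.

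For fixed $(N,a)$, the weighted law of $w_l$ is at most $AP_w$. To prove \eqref{cong}, it remains to count visits to signals. A route first enters $\A_k$, $k\le n$, at the signal formed by the first $k$ switches of $a$. The image of $\Lambda|_{\A_n}$ under this truncation is at most $(mT)^{n-k}\Lambda|_{\A_k}$. For $k\ge1$, the route makes at most $T/h+1$ visits to $\A_k$. Each is a fixed translation of the last switching time, which does not increase Lebesgue measure. For $k=0$, it makes at most $3/h$ visits. This gives \eqref{cong}.

By the Cauchy--Schwarz inequality, \eqref{cost} will follow from
\begin{equation}\label{sum}
\sum_{l<l^*}\|e_t(\omega_l,\omega_{l+1})\|_2\le C_J(n+1)\Psi_p(h)/h.
\end{equation}
While one switch is being moved, its time $\tau$ runs through a progression of mesh $h$ in $[0,T]$. The $J+2$ points consisting of $t$, $\tau^-$, and the jump times stay fixed. Apply \eqref{onestep} with $\nu=2p$, and sum separately for each of these points. The contribution of this switch is at most
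\[
C_J\bigg[\sum_{k=0}^{\lceil T/h\rceil}\Big(\frac h{1\vee k}\Big)^{p/2}+h^{p-1}\big(1+\iota\log^{p/2}(e+1/h)\big)\bigg]\le C_J\frac{\Psi_p(h)}h.
\]
Indeed, the sum is at most a constant times $h^{p-1}$, $h\log(e+1/h)$, or $h^{p/2}$, according as $p<2$, $p=2$, or $p>2$.

In the final part of the route, each consecutive pair of noises has the law of $(w,w\cos\phi+w^\circ\sin\phi)$. Both solutions are adapted to the filtration of $(w,w^\circ)$. The Burkholder--Davis--Gundy and Gronwall inequalities bound the $L^{2p}$ norm of the supremum of their difference by $C_Jh$. These $\lceil1/h\rceil$ steps contribute at most $C_Jh^{p-1}$. This proves \eqref{sum}. \qed

\para{Proof of Theorem \ref{upper}.} We first prove (i). Put $f=(L-\wdt L)^+$, $\wdt f=(\wdt L-L)^+$, and $L_0=L\wedge\wdt L$. By Lemma \ref{basic}, $f\mu$ and $\wdt f\mu$ have the same $N$-marginal. Therefore $\mathcal Sf=\mathcal S\wdt f$.

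Write $f=\sum_{n,k\ge0}f_{n,k}$. Here $f_{n,k}$ is the restriction of $f$ to $\{a\in\A_n,\ 2^{k-1}\delta<f\le2^k\delta\}$ for $k\ge1$, and to $\{a\in\A_n,\ f\le\delta\}$ for $k=0$. For $k\ge1$, we have $f_{n,k}\le f^{2p+1}(2^{k-1}\delta)^{-2p}$. Thus \eqref{dens} gives, for all $k\ge0$,
\begin{equation}\label{pieces}
\|f_{n,k}\|_2\le C^{n+1}C_J\,4^{-pk}\delta.
\end{equation}
Apply Lemma \ref{route} to $f_{n,k}$ with
\[
A=2^k\delta,\qquad h=M^{n+1}4^k\delta,\qquad M=4C_1/c_0,
\]
and call the resulting measures $\Pi_{n,k}$ and $\Theta_{n,k}$. On signals with at most $n$ switches, $L_0\ge c_0^{n+1}$. Hence \eqref{cong} gives $\Theta_{n,k}\le4^{-n-1}2^{-k}L_0\mu$, and so $\sum\Theta_{n,k}\le L_0\mu$.

Add to $\sum\Pi_{n,k}$ the nonnegative measure $L_0\mu-\sum\Theta_{n,k}$, placed on the diagonal of $\Omega\times\Omega$. The result is a coupling of $L\mu$ and $L_0\mu+\mathcal Sf$. By \eqref{cost}, \eqref{pieces}, and \eqref{Psi}, the integral of $e_t$ under this coupling is at most
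\[
\sum_{n,k\ge0}(n+1)\big(M^{n+1}4^k\big)^{p-1}\frac{\Psi_p(\delta)}\delta\,C^{n+1}4^{-pk}\delta\,\frac{(mT)^n}{n!}\,EC_J\le C\Psi_p(\delta),
\]
uniformly in $t\le T$.

The same construction couples $\wdt L\mu$ with $L_0\mu+\mathcal S\wdt f$, which is the same intermediate measure. Glue the two couplings by making them conditionally independent given the intermediate point. We obtain $\omega$ with law $L\mu$ and $\wdt\omega$ with law $\wdt L\mu$ such that $\sup_tEe_t(\omega,\wdt\omega)\le C\Psi_p(\delta)$.

Set $X=Y^x[\omega]$ and $\wdt X=Y^{\wdt x}[\wdt\omega]$, with the signals of $\omega$ and $\wdt\omega$ as discrete components. These processes have the required laws. By \eqref{mom} and \eqref{dens},
\[
E\sup_{t\le T}\big|Y^x[\wdt\omega](t)-Y^{\wdt x}[\wdt\omega](t)\big|^p\le C\delta^p.
\]
The triangle inequality proves (i).

For (ii), use $\wdh w=w$ in place of Proposition \ref{delay}. The two equations then differ only in their drifts on an interval of length $h$, so $\|\sup_t|\wdh Y-Y|\|_\nu\le C_Jh$. This does not require (H4). The preceding argument now applies with $\sup_te_t$ in place of $e_t$ and $h^p$ in place of $\Psi_p(h)$. \qed

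\section{Examples}\label{sec:ex}

The following examples show that neither (H2) nor (H3) can be dropped from either part of Theorem \ref{upper}. In each, no coupling improves on the order in \eqref{usual}.

In both examples, $r=2$, $d=1$, $\M=\{1,2\}$, $i_0=1$, and $q_{21}=0$. We take $\sigma(x,i)=(-x_2,x_1)$, viewed as a column. We compare initial points with $|x|=1$ and $\wdt x=(1+\delta)x$, where $\delta\le1/2$.

\begin{exm}{\rm
Let $b(x,i)=-x/2$, $\lambda=1$, $g(x,1,\gamma)=x$, $g(x,2,\gamma)=0$, and $q_{12}(x)=2+\tanh(|x|^2)$. All assumptions hold except (H2). By It\^o's formula, $|X|$ is constant between jumps, and it doubles at each jump in regime 1. For $t>0$,
\[
P\{|X(t)|=|x|\}=1-\int_0^te^{-(1+q_{12}(x))s}ds.
\]
This has a positive derivative with respect to $|x|$. Under any coupling, therefore, the event $\{|X(t)|\ge2,\ |\wdt X(t)|=1+\delta\}$ has probability at least $c\delta$. Thus $E|X(t)-\wdt X(t)|^p\ge c\delta$ for every $p\ge1$.}
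\end{exm}

\begin{exm}{\rm
Let $g=0$, $b(x,1)=-3x/2$, $b(x,2)=-x/2$, and $q_{12}(x)=\psi(|x|)$. Here $\psi$ is smooth, bounded, and Lipschitz, zero on $[0,1/2]$, and positive on $(1/2,\infty)$. All assumptions hold except (H3). If $\tau$ is the switching time, then $|X(t)|=|x|e^{-(t\wedge\tau)}$. At a time $t\ge2$, we have $|X(t)|\ge1/2$ if a switch has occurred, and $|X(t)|\le1/4$ otherwise. The second alternative has probability
\[
\exp\Big(-\int_{1/2}^{|x|}\frac{\psi(s)}s\,ds\Big),
\]
which has a negative derivative with respect to $|x|$. Again $E|X(t)-\wdt X(t)|^p\ge c\delta$ under every coupling.}
\end{exm}

\section{Further Remarks}\label{sec:rem}

Under (H1) alone, the best mean-square order on a bounded time interval is $\delta$. Under (H1)--(H4), it is $\delta^2\log(1/\delta)$. The order $\delta^2$ stated in \cite{YY} is recovered by a suitable coupling when (H1)--(H3) hold and only the drift switches. These results concern sample paths. They do not contradict the smoothness of expectations in the initial data, and they do not decide the converse Lyapunov theorem of \cite{YY}.

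Several questions remain. For $p<2$ and noncommuting noise, our bounds differ by the factor $\log^{p/2}(1/\delta)$, which comes from the last term of \eqref{dR}. We do not know whether it can be removed. Our lower bound is proved for a system with an absorbing regime. With an irreducible rate matrix, short excursions make individual switching times unstable, and the estimator in Section \ref{sec:low} would have to be modified. Finally, Theorem \ref{upper} couples two solutions at a time. It would be useful to know whether a single family indexed by all initial points can attain the same orders.

\end{document}
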